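# A Single Short Proof for Two Optimization Problems in the Majorization Ordering

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kim and Makowski identified a least and a greatest element, in the majorization ordering, among the nonnegative vectors with given positive upper bounds on their components and a given feasible sum. We obtain both results, with their explicit formulas, from one chain of inequalities between four numbers. The chain is the contrapositive of the classical sign-change criterion for majorization and is derived here from the definition. No partial sum of an optimizer is compared with that of a competitor by computation, and neither induction nor convexity is needed. The argument also covers lower bounds which are ordered in the same way as the upper bounds.**

***Index Terms*—Majorization, resource allocation, Schur-convex mappings, water-filling.**

## I. Introduction

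A feasible vector which is least (respectively, greatest) in the majorization ordering minimizes (respectively, maximizes) all Schur-convex mappings at once [6]. While studying loads in crossbar switches, Kim and Makowski [5] found such vectors in the following setting. Fix a vector $\mathbf p$ with $K$ positive components and a scalar $c$ such that

$$0<c<\sum_{k=1}^K p_k, \tag{1}$$

and put

$$\mathcal A\equiv\Big\{\boldsymbol\lambda\in[0,1]^K:\ \sum_{k=1}^K\lambda_kp_k=c\Big\},\qquad \gamma(\boldsymbol\lambda)\equiv(\lambda_1p_1,\cdots,\lambda_Kp_K).$$

The problem is to exhibit $\boldsymbol\lambda^-$ and $\boldsymbol\lambda^+$ in $\mathcal A$ with $\gamma(\boldsymbol\lambda^-)\prec\gamma(\boldsymbol\lambda)\prec\gamma(\boldsymbol\lambda^+)$ for every $\boldsymbol\lambda$ in $\mathcal A$. The mapping $\gamma$ is a bijection of $\mathcal A$ onto

$$\mathcal B\equiv\Big\{\mathbf x\in\mathbb R^K:\ 0\le x_k\le p_k,\ k=1,\cdots,K;\ \sum_{k=1}^Kx_k=c\Big\},$$

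so we may equally well look for $\mathbf x^-$ and $\mathbf x^+$ in $\mathcal B$ with

$$\mathbf x^-\prec\mathbf x\prec\mathbf x^+,\qquad \mathbf x\in\mathcal B. \tag{2}$$

The solution is the content of [5, Theorems 1–3]. Bianchi, Cornaro, and Torriero [1] later treated both problems under two-sided bounds. Least elements are also known to exist for network flows [9] and for polymatroidal sets [3], [8]. In the theory of claims problems, $\mathbf x^-$ is the constrained equal awards vector, whose extremality is well known [2], [7].

In [1] and [5], the two halves of (2) are proved separately, by estimating partial sums over several ranges of the index. We observe that a failure of either half would produce the same configuration on just two coordinates, and that the shape of each optimizer excludes this configuration. The underlying idea is old: for ordered vectors with equal sums, a single sign change in their difference implies majorization [4], [6, Ch. 5, B.1]. Our contribution is to use it in contrapositive form for both problems together, so that no point of sign change has to be located. Section II gives the complete proof, which invokes no outside result. Section III compares it with earlier proofs.

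A vector is called *increasing* if $x_1\le\cdots\le x_K$, and $(x_{(1)},\cdots,x_{(K)})$ stands for the increasing rearrangement of $\mathbf x$. The relation $\mathbf x\prec\mathbf y$ means that $\mathbf x$ and $\mathbf y$ have the same sum and

$$\sum_{i=1}^kx_{(i)}\ge\sum_{i=1}^ky_{(i)},\qquad k=1,\cdots,K-1. \tag{3}$$

## II. The Main Results

Relabeling the coordinates does not affect (3), so we may take

$$0<p_1\le p_2\le\cdots\le p_K. \tag{4}$$

The first two theorems are those of Kim and Makowski.

**Theorem 1:** Under (1) and (4), the following vector $\boldsymbol\lambda^+$ lies in $\mathcal A$, and $\gamma(\boldsymbol\lambda)\prec\gamma(\boldsymbol\lambda^+)$ for all $\boldsymbol\lambda$ in $\mathcal A$.

1) When $c\le p_K$, take $\boldsymbol\lambda^+\equiv(0,\cdots,0,c/p_K)$.

2) When $c>p_K$, exactly one $m$ in $\{2,\cdots,K\}$ satisfies

$$\sum_{k=m}^Kp_k\le c<\sum_{k=m-1}^Kp_k. \tag{5}$$

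With $b\equiv c-\sum_{k=m}^Kp_k$, take

$$\boldsymbol\lambda^+\equiv\Big(\underbrace{0,\cdots,0}_{m-2},\frac b{p_{m-1}},\underbrace{1,\cdots,1}_{K-m+1}\Big).$$

For the second statement, write

$$D_s\equiv\sum_{k=1}^sp_k+(K-s)p_{s+1}-c,\qquad s=0,\cdots,K-1.$$

**Theorem 2:** Under (1) and (4), the following vector $\boldsymbol\lambda^-$ lies in $\mathcal A$, and $\gamma(\boldsymbol\lambda^-)\prec\gamma(\boldsymbol\lambda)$ for all $\boldsymbol\lambda$ in $\mathcal A$.

1) When $c\le Kp_1$, take $\boldsymbol\lambda^-\equiv\big(\frac c{Kp_1},\cdots,\frac c{Kp_K}\big)$.

2) When $c>Kp_1$, some $t$ in $\{1,\cdots,K-1\}$ satisfies

$$D_{t-1}\le0\le D_t. \tag{6}$$

For any such $t$, with $a\equiv\big(c-\sum_{k=1}^tp_k\big)/(K-t)$, take

$$\boldsymbol\lambda^-\equiv\Big(\underbrace{1,\cdots,1}_{t},\frac a{p_{t+1}},\cdots,\frac a{p_K}\Big).$$

Read through $\gamma$, Theorem 2 is also [5, Theorem 3].

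The formulas serve only to make the vectors feasible. Optimality comes from their shapes. If $p_1,\cdots,p_K$ are viewed as the heights of $K$ containers, one optimizer fills them up to a common level,

$$\mathbf x^-=\big(\min(p_1,a),\cdots,\min(p_K,a)\big),\qquad a\ge0, \tag{7}$$

and the other fills them one at a time, starting with the tallest,

$$\mathbf x^+=(0,\cdots,0,b,p_m,\cdots,p_K),\qquad 0\le b\le p_{m-1}. \tag{8}$$

In (8) we allow $2\le m\le K+1$, with $b$ in position $m-1$. Both vectors are increasing by (4), and each lies in $\mathcal B$ as soon as its sum is $c$.

**Theorem 3:** Under (4), any vectors $\mathbf x^-$ and $\mathbf x^+$ of the forms (7) and (8) with sum $c$ satisfy (2).

*Proof:* For $\mathbf x$ in $\mathcal B$ we have $x_{(k)}\le\max(x_1,\cdots,x_k)\le p_k$. Sorting thus keeps $\mathbf x$ in $\mathcal B$, and it suffices to prove (2) for increasing $\mathbf x$.

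Suppose that $\mathbf u\prec\mathbf v$ fails for two increasing vectors in $\mathcal B$. Then some initial segment of $\mathbf u-\mathbf v$ has a negative sum, and the remaining segment has a positive sum because the total is zero. Picking a negative term in the first segment and a positive term in the second, we obtain $i<j$ with

$$\boxed{\,u_i<v_i\le v_j<u_j\,} \tag{9}$$

We cannot have $\mathbf u=\mathbf x^-$, since $u_i<v_i\le p_i$ would force $u_i=a\ge u_j$. We cannot have $\mathbf v=\mathbf x^+$, since $v_i>u_i\ge0$ would force $v_j=p_j\ge u_j$. Hence neither $\mathbf x^-\prec\mathbf x$ nor $\mathbf x\prec\mathbf x^+$ can fail. □

It remains to check that $\gamma(\boldsymbol\lambda^+)$ and $\gamma(\boldsymbol\lambda^-)$ are well defined and have the forms (8) and (7). Their sums equal $c$ by construction.

*Proof of Theorem 1:* In Claim 1 we have (8) with $m=K+1$ and $b=c$. In Claim 2, the tail sums $\sum_{k=i}^Kp_k$ decrease strictly in $i$, from a value above $c$ at $i=1$ to a value below $c$ at $i=K$. Thus exactly one $m$ satisfies (5). That condition reads $0\le b<p_{m-1}$, which gives (8). □

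*Proof of Theorem 2:* In Claim 1 we have (7) with $a=c/K\le p_1$. In Claim 2 we have $D_0<0<D_{K-1}$, so the first $t$ with $D_t\ge0$ satisfies (6). For any $t$ satisfying (6), the identities

$$D_{t-1}=(K-t)(p_t-a),\qquad D_t=(K-t)(p_{t+1}-a)$$

yield $p_t\le a\le p_{t+1}$. Therefore $\gamma(\boldsymbol\lambda^-)=(p_1,\cdots,p_t,a,\cdots,a)$ has the form (7). □

All admissible $t$ give the same vector, because increasing vectors which majorize each other have the same partial sums.

## III. Comparison with Earlier Proofs and Two-Sided Bounds

The verification of the formulas above is essentially that of [5], where the inequality $x_{(k)}\le p_k$ also appears. The simplification is in the proof of optimality.

In [5], optimality is established in four separate cases. Two are referred to known facts, and each of the other two splits the partial sums into two ranges. For the least element, the second range requires a first violated inequality and an estimate of the remaining tail. In [1], the greatest element takes two ranges and the least element takes three, one of them handled by induction. The chain (9) replaces all of these steps.

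Another route to $\mathbf x^-$ passes through convex functions, as in [3, Section 2.3] for integer base polyhedra. On $\mathcal B$ it can be reduced to the bound

$$\sum_{k=1}^K\min(x_k,s)\le\min\Big(c,\sum_{k=1}^K\min(p_k,s)\Big),\qquad s\in\mathbb R,$$

which $\mathbf x^-$ attains. To return from this bound to (3), however, one needs the Hardy–Littlewood–Pólya characterization of majorization [6, Ch. 4], and $\mathbf x^+$ still requires its own argument. The proof of Theorem 3 needs neither.

The setting of [1] includes lower bounds, so a fair comparison should include them as well. The same chain applies.

**Theorem 4:** Let $\mathbf q$ and $\mathbf p$ be increasing vectors in $\mathbb R^K$ with $q_k\le p_k$ for all $k$, and let $\sum_kq_k\le c\le\sum_kp_k$. Replace the bounds in the definition of $\mathcal B$ by $q_k\le x_k\le p_k$. Then $\mathcal B$ contains vectors of the forms

$$x_k^-=\max\big(q_k,\min(p_k,a)\big),\quad k=1,\cdots,K,$$

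$$\mathbf x^+=(q_1,\cdots,q_{m-2},b,p_m,\cdots,p_K),$$

with $a\in\mathbb R$, $2\le m\le K+1$, and $q_{m-1}\le b\le p_{m-1}$. Any such elements of $\mathcal B$ satisfy (2).

*Proof:* Each family consists of increasing vectors within the bounds and traces a continuous path from $\mathbf q$ to $\mathbf p$. Each therefore contains a vector with sum $c$. Sorting still preserves $\mathcal B$, since we also have $x_{(k)}\ge\min(x_k,\cdots,x_K)\ge q_k$.

As before, a failure of $\mathbf u\prec\mathbf v$ for increasing elements of $\mathcal B$ gives (9) with $i<j$. If $\mathbf u=\mathbf x^-$, then $u_i<p_i$ and $u_j>q_j$ force $u_i\ge a\ge u_j$. If $\mathbf v=\mathbf x^+$, then $v_i>q_i$ forces $v_j=p_j\ge u_j$. Both conclusions contradict (9). □
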